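\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}^2}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A direct proof of the Nash equilibrium in a Choquet-regularized mean-variance game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the main theorem of Guo, Han, Wang and Yuen (2025), which identifies a time-consistent Nash equilibrium for two competing mean-variance investors who explore with Choquet regularizers in an incomplete market. The original proof goes through an extended Hamilton--Jacobi--Bellman system and its verification theorem. We expand one variance instead. The loss from a unilateral deviation is exactly the sum of two nonnegative terms and a covariance, and the covariance is negligible when the deviation is brief. No growth, ellipticity or higher moment condition is needed. The argument also corrects the equation for the value function, and leaves the equilibrium strategies and the convergence of policy iteration unchanged.
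\end{abstract}

\section{Introduction}

The dynamic version of the mean-variance problem of \citet{M52} is time inconsistent, and one therefore looks for strategies that the investor has no incentive to abandon for a short time. \citet{BC10} found such a strategy in an incomplete market by means of the law of total variance, and \citet{C13} described it through the F\"ollmer--Schweizer decomposition. \citet{BKM17} developed a general method, based on an extended Hamilton--Jacobi--Bellman (HJB) system and a verification theorem. \citet{HJZ12} treated open-loop equilibria of linear-quadratic problems with bounded coefficients, using spike variations and two families of adjoint backward equations.

In the reinforcement learning framework of \citet{WZZ20}, the agent chooses a distribution of actions and is rewarded for its randomness. \citet{DDJ23} obtained the equilibrium mean-variance policy when the reward is entropy, and \citet{WZ26} added position constraints by way of an extended HJB system. \citet{HWZ23} proposed Choquet regularizers as an alternative to entropy.

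\citet{GHWY25} combined these models into a game between two agents with relative performance concerns. Their main result, Theorem~2, gives a time-consistent Nash equilibrium and its value function in a general incomplete market. Their proof, the only one we know, invokes a verification theorem modelled on that of \citet{BKM17} and inserts an ansatz into the extended HJB system. It then maximizes in two stages, first by an extremal theorem of \citet{LCLW20} and then by first-order conditions. The proof given here differs in three respects.

\textbf{Firstly}, it uses no dynamic programming, verification theorem or adjoint equation. It\^o's formula writes the terminal wealth gap under the proposed equilibrium as a constant plus a stochastic integral. It\^o's isometry then gives an exact formula for the loss from any deviation (Proposition~\ref{prop:id}). The regularizer enters only through the Cauchy--Schwarz inequality.

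\textbf{Secondly}, only one term of this formula has to be estimated. Under a local moment bound, the estimate takes one line. A short lemma on scalar diffusions removes that bound, so that nothing beyond admissibility is asked of a deviation.

\textbf{Thirdly}, the value function is read off from the same stochastic integral. This shows that equation (3.15) of \citet{GHWY25} is incorrect as printed, already in the Black--Scholes model. We prove the theorem with the corrected equation; see Remark~\ref{rem:corr}.

Several ingredients are borrowed. The representation of terminal wealth is the exploratory two-agent form of the one underlying \citet{BC10} and \citet{C13}. Expanding the objective along a spike variation follows \citet{HJZ12}. This open-loop device applies because the equilibrium does not depend on wealth; compare \citet{W18}, who shows that open-loop and closed-loop equilibria agree for one investor with constant risk aversion and a deterministic interest rate. Lemma~\ref{lem:cs} is the inequality of \citet{LCLW20}, which we reprove, and Lemma~\ref{lem:exit} uses the path exchange of \citet{KM59}. The only results used without proof are textbook facts of stochastic calculus \citep{KS91}.

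Section~\ref{sec:2} recalls the game, and Section~\ref{sec:3} proves the theorem. Section~\ref{sec:4} checks that the convergence of policy iteration survives the correction. Section~\ref{sec:5} concludes.

\section{Formulation of problem}\label{sec:2}

Let $\mathcal M^2$ be the set of distributions on $\R$ with finite second moment. For $\Pi\in\mathcal M^2$, we write $\mu(\Pi)$, $\sigma(\Pi)$ and $Q_\Pi$ for its mean, standard deviation and left quantile function. The symbol $\|\cdot\|_2$ denotes the norm of $L^2(0,1)$ or of $L^2(\PP)$. Throughout, $\{i,j\}=\{1,2\}$.

\subsection{Exploratory wealth process}

Let $B,\widetilde B,\overline B_1,\overline B_2$ be independent Brownian motions with respect to a filtration $\{\mathcal F_s\}$, and let $\rho\in[-1,1]$. The risky asset is driven by $B$. Its volatility $b(s,Y(s))$ and its market price of risk $\theta(s,Y(s))$ depend on a factor
\begin{equation}\label{eq:Y}
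\dd Y(s)=m(s,Y(s))\,\dd s+v(s,Y(s))\big[\rho\,\dd B(s)+\sqrt{1-\rho^2}\,\dd\widetilde B(s)\big].
\end{equation}
We assume that \eqref{eq:Y} has a pathwise unique solution in an open interval $I\subseteq\R$ from every $(t,y)\in[0,T]\times I$, and that $m,v,\theta,b,1/b$ are Borel and locally bounded on $[0,T]\times I$. We omit the argument $(s,Y(s))$ when it is clear, and put
\[
\mathcal L=\partial_t+m\,\partial_y+\tfrac12v^2\partial_{yy}.
\]

Agent $i$ draws the discounted amount held in the risky asset from a distribution $\Pi_i(s)$ with mean $\mu_i(s)$ and standard deviation $\sigma_i(s)$. The exploratory discounted wealth follows
$\dd X_i=b\mu_i(\theta\,\dd s+\dd B)+b\sigma_i\,\dd\overline B_i$.
Given a sensitivity $k_i\in(0,1)$, the wealth gap $\hat X_i=X_i-k_iX_j$ therefore satisfies
\begin{equation}\label{eq:X}
\dd\hat X_i=b(\mu_i-k_i\mu_j)(\theta\,\dd s+\dd B)+b\sigma_i\,\dd\overline B_i-k_ib\sigma_j\,\dd\overline B_j .
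\end{equation}

\subsection{Objective function}

Let $h:[0,1]\to\R$ be continuous and concave, with $h(0)=h(1)=0$ and $0<\|h'\|_2<\infty$, where $h'$ is the right derivative. The associated Choquet regularizer is
\[
\Phi_h(\Pi)=\int_\R h\big(\Pi([u,\infty))\big)\,\dd u .
\]
Agent $i$ has such a function $h_i$, a risk aversion $\gamma_i>0$ and a bounded Borel exploration weight $\lambda_i(s)\ge0$. The objective is
\begin{equation}\label{eq:J}
J_i(t,x,y;\Pi_i,\Pi_j)=\E\Big[\hat X_i(T)+\int_t^T\lambda_i\Phi_{h_i}(\Pi_i)\,\dd s\Big]-\frac{\gamma_i}{2}\var\big[\hat X_i(T)\big],
\end{equation}
where the processes start from $\hat X_i(t)=x$ and $Y(t)=y$. An infinite variance gives $J_i=-\infty$.

A progressively measurable feedback strategy $\Pi_i(s)=\pi_i(s,\hat X_i(s),Y(s))$ is \emph{admissible} against $\Pi_j$ at $(t,x,y)$ if
\[
\E\int_t^T\Big[\,|b\theta(\mu_i-k_i\mu_j)|+b^2(\mu_i^2+\sigma_i^2)+\lambda_i|\Phi_{h_i}(\Pi_i)|\,\Big]\dd s<\infty .
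\]
A \emph{profile} is a pair of strategies that are admissible against each other at every initial state.

\begin{definition}
For $\nu\in\mathcal M^2$, let $\Pi_i^{\nu,\eps}$ equal $\nu$ on $[t,t+\eps)$ and follow $\Pi_i^*$ on $[t+\eps,T]$. A profile $(\Pi_1^*,\Pi_2^*)$ is a \emph{time-consistent Nash equilibrium} if
\begin{equation}\label{eq:def}
\liminf_{\eps\downarrow0}\frac{J_i(t,x,y;\Pi_i^*,\Pi_j^*)-J_i(t,x,y;\Pi_i^{\nu,\eps},\Pi_j^*)}{\eps}\ge0
\end{equation}
for both agents, every $(t,x,y)$ with $t<T$, and every $\nu$ for which $\Pi_i^{\nu,\eps}$ is admissible at $(t,x,y)$ when $\eps$ is small. The \emph{equilibrium value function} is $V_i(t,x,y)=J_i(t,x,y;\Pi_i^*,\Pi_j^*)$.
\end{definition}

Let $\LL$ be the space of Borel functions $f$ on $[0,T]\times I$ such that $\E\int_t^Tf^2(s,Y(s))\,\dd s<\infty$ for every initial state. As is usual in verification arguments, a \emph{solution} of a partial differential equation means a solution $f\in C^{1,2}([0,T]\times I)$ with $v\,\partial_yf\in\LL$. Remark~\ref{rem:hyp} discusses this convention.

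\section{Time-consistent Nash equilibrium}\label{sec:3}

We first compute the loss from an arbitrary deviation, and then let the deviation become brief.

\subsection{A comparison identity}

The next lemma is due to \citet{LCLW20}. The first half of its proof is the quantile representation of $\Phi_h$; see \citet{WWW20}.

\begin{lemma}\label{lem:cs}
For $\Pi\in\mathcal M^2$, we have $\Phi_h(\Pi)\le\|h'\|_2\,\sigma(\Pi)$. Equality holds if and only if $Q_\Pi(p)=\mu(\Pi)+c\,h'(1-p)$ for some $c\ge0$.
\end{lemma}

\begin{proof}
The set $\{p:Q_\Pi(p)\ge u\}$ is an interval of length $\Pi([u,\infty))$ ending at $1$. Since $\int_0^1h'=0$,
\[
h\big(\Pi([u,\infty))\big)=\int_0^1h'(1-p)\big(\one_{\{Q_\Pi(p)\ge u\}}-\one_{\{\mu(\Pi)\ge u\}}\big)\dd p .
\]
Integrating in $u$ gives $\Phi_h(\Pi)=\int_0^1h'(1-p)\big(Q_\Pi(p)-\mu(\Pi)\big)\dd p$, where Fubini's theorem applies because both factors are square integrable. Now use the Cauchy--Schwarz inequality.
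\end{proof}

For $i=1,2$, let $d_i$ be a solution of
\begin{equation}\label{eq:d}
\mathcal Ld_i-\rho v\theta\,\partial_yd_i+\frac{\theta^2}{\gamma_i}=0,\qquad d_i(T,\cdot)=0,
\end{equation}
and put $z_i=v\,\partial_yd_i$ and $\alpha_i=\theta/\gamma_i-\rho z_i$. The strategies of \citet{GHWY25} are given by
\begin{equation}\label{eq:Q}
Q_{\Pi_i^*}(p)=\frac{\alpha_i+k_i\alpha_j}{(1-k_1k_2)\,b}+\frac{\lambda_i}{\gamma_ib^2}\,h_i'(1-p),\qquad p\in(0,1).
\end{equation}
They depend on time and on the factor only. Their means $\mu_i^*$ and standard deviations $\sigma_i^*$ satisfy
\begin{equation}\label{eq:rel}
b(\mu_i^*-k_i\mu_j^*)=\alpha_i,\qquad
\gamma_ib^2\sigma_i^*=\lambda_i\|h_i'\|_2,\qquad
\Phi_{h_i}(\Pi_i^*)=\|h_i'\|_2\,\sigma_i^* .
\end{equation}
Since $z_1,z_2\in\LL$, it follows from \eqref{eq:Q} and \eqref{eq:rel} that $(\Pi_1^*,\Pi_2^*)$ is a profile if and only if
\begin{equation}\label{eq:adm}
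\theta,\ \lambda_1/b,\ \lambda_2/b\in\LL .
\end{equation}
We assume this from now on. We fix $i$ and $(t,x,y)$, and abbreviate $J_i(t,x,y;\Pi_i,\Pi_j^*)$ to $J(\Pi_i)$.

Let $\hat X_i^*$ be the wealth gap under $(\Pi_1^*,\Pi_2^*)$. Its drift is $\theta\alpha_i$, while \eqref{eq:d} says that $\mathcal Ld_i=-\theta\alpha_i$. It\^o's formula for $\hat X_i^*(s)+d_i(s,Y(s))$ thus gives
\begin{equation}\label{eq:rep}
\hat X_i^*(T)=x+d_i(t,y)+M(T),
\end{equation}
where $M(t)=0$ and
\begin{equation}\label{eq:M}
\dd M=\frac{\theta}{\gamma_i}\,\dd B+\sqrt{1-\rho^2}\,z_i\,\dd\widetilde B+b\sigma_i^*\,\dd\overline B_i-k_ib\sigma_j^*\,\dd\overline B_j .
\end{equation}
The four coefficients are locally bounded and belong to $\LL$, so $M$ is a square-integrable martingale. We write $q(s,y)$ for the sum of their squares.

\begin{proposition}\label{prop:id}
Let $\Pi_i$ be admissible against $\Pi_j^*$, with $J(\Pi_i)>-\infty$, and put
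\[
A=\int_t^Tb\theta(\mu_i-\mu_i^*)\,\dd s,\qquad
N=\int_t^Tb(\mu_i-\mu_i^*)\,\dd B+\int_t^Tb(\sigma_i-\sigma_i^*)\,\dd\overline B_i .
\]
Then
\begin{equation}\label{eq:id}
J(\Pi_i^*)-J(\Pi_i)=\E\int_t^T\lambda_i\big[\|h_i'\|_2\,\sigma_i-\Phi_{h_i}(\Pi_i)\big]\dd s+\frac{\gamma_i}{2}\var[A+N]+\gamma_i\E[M(T)A].
\end{equation}
\end{proposition}

\begin{proof}
The opponent does not react to wealth, so by \eqref{eq:X} the terminal gap under $\Pi_i$ is $\hat X_i^*(T)+A+N$. By admissibility, $N$ is square integrable with mean zero. Since $J(\Pi_i)>-\infty$, the variable $A$ is square integrable too. Expanding the variance in \eqref{eq:J} with the help of \eqref{eq:rep}, we get
\begin{align*}
J(\Pi_i^*)-J(\Pi_i)={}&\E\int_t^T\lambda_i\big[\|h_i'\|_2\,\sigma_i^*-\Phi_{h_i}(\Pi_i)\big]\dd s-\E[A]\\
&+\frac{\gamma_i}{2}\var[A+N]+\gamma_i\E[M(T)A]+\gamma_i\E[M(T)N].
\end{align*}
By It\^o's isometry, \eqref{eq:M} and \eqref{eq:rel},
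\[
\gamma_i\E[M(T)N]=\E[A]+\E\int_t^T\lambda_i\|h_i'\|_2\,(\sigma_i-\sigma_i^*)\,\dd s .
\]
Substitution gives \eqref{eq:id}.
\end{proof}

\subsection{Solution to the general case}

The first term on the right of \eqref{eq:id} is nonnegative by Lemma~\ref{lem:cs}, and the second is a variance. For $\Pi_i=\Pi_i^{\nu,\eps}$, the integrals defining $A$ and $N$ stop at $t+\eps$, so the third term equals $\gamma_i\E[M(t+\eps)A]$. If the integrand of $A$ is bounded in $L^2(\PP)$ near time $t$, as it is in the Gaussian model below, then
\[
|\E[M(t+\eps)A]|\le\|M(t+\eps)\|_2\,\|A\|_2=o(1)\,O(\eps),
\]
and \eqref{eq:def} is already proved. Without this bound, we still have $A=O(\eps)$ as long as $Y$ stays near $y$. The following lemma deals with the remaining paths.

\begin{lemma}\label{lem:exit}
Let $K=[l,u]\subset I$ with $l<y<u$, and let $\Gamma_\eps$ be the event that $Y$ leaves $K$ by time $t+\eps$. Then $\|M(t+\eps)\one_{\Gamma_\eps}\|_2=O(\eps)$.
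\end{lemma}

\begin{proof}
By the Burkholder--Davis--Gundy inequality, an It\^o process with bounded coefficients has a maximal increment over $[t,t+\eps]$ whose fourth moment is $O(\eps^2)$. Stopping and Markov's inequality then show that a solution of \eqref{eq:Y} leaves a given neighbourhood of its starting point by time $t+\eps$ with probability $O(\eps^2)$.

Write $M(t+\eps)=M_1+M_2$ with $M_1=\int_t^{t+\eps}\one_K(Y)\,\dd M$. As $q$ is bounded on $[t,T]\times K$,
\[
\E[M_1^2;\Gamma_\eps]\le\big(\E[M_1^4]\,\PP(\Gamma_\eps)\big)^{1/2}=O(\eps^2).
\]
It remains to show that $\E[M_2^2]=\int_t^{t+\eps}\E[q(s,Y(s));Y(s)\notin K]\,\dd s$ is $O(\eps^2)$.

Choose $y<c<y'<u$, and let $Y'$ solve \eqref{eq:Y} from $(t,y')$ with independent noise. Exchanging $Y$ and $Y'$ after their first meeting preserves their joint law. Indeed, the new pair solves the same system with the noises exchanged from that time on, and pathwise uniqueness implies uniqueness in law. On the event $\{c<Y'(s)<u<Y(s)\}$ the paths have met before time $s$, so the exchange gives
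\[
\E[q(s,Y(s));Y(s)>u]\;\PP\big(c<Y'(s)<u\big)\le\E[q(s,Y'(s))]\;\PP\big(Y(s)>c\big).
\]
Uniformly in $s\in[t,t+\eps]$, the probability on the left tends to $1$ and the one on the right is $O(\eps^2)$. Now integrate in $s$ and use $\E\int_t^Tq(s,Y'(s))\,\dd s<\infty$. The event $\{Y(s)<l\}$ is treated symmetrically.
\end{proof}

We can now prove Theorem~2 of \citet{GHWY25}. Put
\begin{equation}\label{eq:f}
f_i=\frac{\theta^2}{2\gamma_i}-\rho\theta z_i-\frac{\gamma_i}{2}(1-\rho^2)z_i^2+\frac{\gamma_i}{2}b^2\big[(\sigma_i^*)^2-k_i^2(\sigma_j^*)^2\big].
\end{equation}

\begin{theorem}\label{thm:main}
Let $d_1,d_2$ be solutions of \eqref{eq:d}, and suppose that the strategies \eqref{eq:Q} are admissible, that is, \eqref{eq:adm} holds. Then $(\Pi_1^*,\Pi_2^*)$ is a time-consistent Nash equilibrium, and
\begin{equation}\label{eq:V}
V_i(t,x,y)=x+\E\int_t^Tf_i(s,Y(s))\,\dd s .
\end{equation}
In particular, $V_i(t,x,y)=x+D_i(t,y)$ whenever $D_i$ is a solution of
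\begin{equation}\label{eq:D}
\mathcal LD_i+f_i=0,\qquad D_i(T,\cdot)=0 .
\end{equation}
\end{theorem}

\begin{proof}
In \eqref{eq:def}, only those $\eps$ with $J(\Pi_i^{\nu,\eps})>-\infty$ matter. For these, apply Proposition~\ref{prop:id} to $\Pi_i^{\nu,\eps}$, and let $w$ be the standard deviation of $A+N$. By admissibility and dominated convergence, $\E[A]$, $\|N\|_2$ and $\|M(t+\eps)\|_2$ tend to $0$ with $\eps$. Hence $\|A\|_2\le w+o(1)$.

For a constant $C$ and all small $\eps$, we have $|A|\le C\eps$ outside $\Gamma_\eps$ by local boundedness, and $\|M(t+\eps)\one_{\Gamma_\eps}\|_2\le C\eps$ by Lemma~\ref{lem:exit}. Therefore
\[
|\E[M(t+\eps)A]|\le C\eps\,\|M(t+\eps)\|_2+C\eps\,\|A\|_2\le C\eps w+o(\eps).
\]
By \eqref{eq:id} and Lemma~\ref{lem:cs},
\[
J(\Pi_i^*)-J(\Pi_i^{\nu,\eps})\ge\gamma_i\big(\tfrac12w^2-C\eps w\big)-o(\eps)\ge-\tfrac12\gamma_iC^2\eps^2-o(\eps),
\]
which proves \eqref{eq:def}.

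By \eqref{eq:X} and \eqref{eq:rep}, $\hat X_i^*(T)$ has mean $x+\E\int_t^T\theta\alpha_i\,\dd s$ and variance $\E\int_t^Tq\,\dd s$. By \eqref{eq:rel}, the exploration reward accrues at rate $\gamma_ib^2(\sigma_i^*)^2$. Since $\theta\alpha_i+\gamma_ib^2(\sigma_i^*)^2-\gamma_iq/2=f_i$, we obtain \eqref{eq:V}. The last assertion follows from It\^o's formula for $D_i(s,Y(s))$.
\end{proof}

The identity \eqref{eq:id} also describes the costs of deviating. An agent pays the first term for using a distribution of the wrong shape, and the second for using the wrong mean or spread. Only the covariance term can make a deviation profitable, and it cannot do so at first order in $\eps$.

\begin{remark}\label{rem:hyp}
Admissibility is part of the definition of an equilibrium, and it is also assumed in the verification theorem of \citet{GHWY25}. That paper does not specify a class of solutions, but one is needed: if $Y$ is a Brownian motion, one could otherwise add to $D_i$ Tychonoff's nonzero solution of the backward heat equation with zero terminal value.

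For $d_i$, our convention loses nothing. Suppose that $x+d_i$ is the expected terminal gap, as that verification theorem asserts, and that $V_i$ is finite. By the Markov property, $M$ is then a square-integrable martingale, so $\theta$ and $\sqrt{1-\rho^2}\,z_i$ belong to $\LL$. Admissibility gives $\alpha_i\in\LL$, hence $\rho z_i\in\LL$, and so $z_i\in\LL$.
\end{remark}

\begin{remark}\label{rem:corr}
Equations \eqref{eq:d} and \eqref{eq:Q} are (3.14) and (3.16) of \citet{GHWY25}. Equation \eqref{eq:D} is what their HJB equation (3.6) becomes at its maximizer, but it differs from their printed equation (3.15). To see that the latter cannot hold, take $m=v=0$ and constant $\theta,b,\lambda_1,\lambda_2$. Then $\hat X_i^*$ is a Brownian motion with drift, and \eqref{eq:J} gives directly
\[
V_i-x=\Big(\frac{\theta^2}{2\gamma_i}+\frac{\gamma_i}{2}b^2\big[(\sigma_i^*)^2-k_i^2(\sigma_j^*)^2\big]\Big)(T-t).
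\]
The printed equation gives $-\theta^2$ in place of $\theta^2$ and $k_i$ in place of $k_i^2$.
\end{remark}

\subsection{Solution to the Gaussian mean return model}

Let $I=\R$, $\theta(t,y)=y$ and $m(t,y)=\iota(\bar Y-y)$, where $\iota$, $\bar Y$, $b$ and $v$ are positive constants. Matching coefficients shows that \eqref{eq:d} has a solution $d_i=\frac12a_2^iy^2+a_1^iy+a_0^i$, where
\begin{equation}\label{eq:a}
\dot a_2^i=2\kappa a_2^i-\frac{2}{\gamma_i},\qquad
\dot a_1^i=\kappa a_1^i-\iota\bar Ya_2^i,\qquad
\dot a_0^i=-\iota\bar Ya_1^i-\frac{v^2}{2}a_2^i,
\end{equation}
with $\kappa=\iota+\rho v$ and zero terminal values. Thus
\[
a_2^i(t)=\frac{1-e^{-2\kappa(T-t)}}{\gamma_i\kappa},\qquad
a_1^i(t)=\frac{\iota\bar Y\big(1-e^{-\kappa(T-t)}\big)^2}{\gamma_i\kappa^2},
\]
read as limits if $\kappa=0$. The functions $\theta$ and $z_i=v(a_2^iy+a_1^i)$ are affine in $y$, and $Y$ is an Ornstein--Uhlenbeck process, so both belong to $\LL$. All hypotheses of Theorem~\ref{thm:main} therefore hold, and \eqref{eq:Q} is an explicit equilibrium.

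\section{Policy iteration}\label{sec:4}

Theorems~3 and~4 of \citet{GHWY25} show that policy iteration converges to this equilibrium in the Gaussian model. We give a condensed form of their argument, which makes clear that it does not depend on the equation for $D_i$.

Fix a strategy $\Pi_j$ that depends on $(t,y)$ only. Given continuous functions $a_1^{i,n},a_2^{i,n}$ on $[0,T]$, put
\[
\alpha_i^n=\frac{y}{\gamma_i}-\rho v\big(a_2^{i,n}y+a_1^{i,n}\big).
\]
The initial policy $\Pi_i^0$ has quantile function $k_i\mu_j+\alpha_i^0/b+c\,h_i'(1-p)$ for some $c\ge0$. Let $V^n$ and $g^n$ be the objective and the expected terminal gap under $\Pi_i^n$. Let $\mathcal L^\pi$ be the generator of $(s,\hat X_i,Y)$ when Agent $i$ plays $\pi$. The next policy $\Pi_i^{n+1}$ is obtained by maximizing
\begin{equation}\label{eq:H}
\mathcal L^\pi V^n-\frac{\gamma_i}{2}\big[\mathcal L^\pi(g^n)^2-2g^n\mathcal L^\pi g^n\big]+\lambda_i\Phi_{h_i}(\pi)
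\end{equation}
over $\pi\in\mathcal M^2$.

\begin{theorem}
{\rm(i)} For $n\ge1$,
\begin{equation}\label{eq:Qn}
Q_{\Pi_i^n}(p)=k_i\mu_j+\frac{\alpha_i^n}{b}+\frac{\lambda_i}{\gamma_ib^2}\,h_i'(1-p),
\end{equation}
where the coefficients vanish at $T$ and satisfy
\begin{equation}\label{eq:an}
\dot a_2^{i,n}=2\iota a_2^{i,n}+2\rho va_2^{i,n-1}-\frac{2}{\gamma_i},\qquad
\dot a_1^{i,n}=\iota a_1^{i,n}+\rho va_1^{i,n-1}-\iota\bar Ya_2^{i,n}.
\end{equation}
They converge to $a_2^i$ and $a_1^i$ uniformly on $[0,T]$.

{\rm(ii)} Suppose that both agents update simultaneously, with $\mu_j$ in \eqref{eq:Qn} replaced by the mean $\mu_j^{n-1}$ of $\Pi_j^{n-1}$. Let $K\subset\R$ be bounded, and let the initial means be bounded on $[0,T]\times K$. Then $Q_{\Pi_i^n}(p)\to Q_{\Pi_i^*}(p)$ uniformly in $(t,y,p)\in[0,T]\times K\times(0,1)$.
\end{theorem}

\begin{proof}
(i) Both $V^n-x$ and $g^n-x$ are functions of $(t,y)$. The latter equals $\E\int_t^TY\alpha_i^n\,\dd s$, which is the quadratic solution of $\mathcal Lf+y\alpha_i^n=0$ with $f(T,\cdot)=0$. Matching coefficients gives $\partial_yg^n=a_2^{i,n+1}y+a_1^{i,n+1}$, with coefficients as in \eqref{eq:an}. Writing $\alpha=b(\mu(\pi)-k_i\mu_j)$, we find that \eqref{eq:H} equals
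\[
y\alpha-\frac{\gamma_i}{2}(\alpha+\rho v\,\partial_yg^n)^2-\frac{\gamma_i}{2}b^2\sigma(\pi)^2+\lambda_i\Phi_{h_i}(\pi)
\]
up to terms free of $\pi$. By Lemma~\ref{lem:cs} and completion of the squares in $\alpha$ and $\sigma(\pi)$, its unique maximizer is \eqref{eq:Qn} with index $n+1$.

By \eqref{eq:a} and \eqref{eq:an}, the error $e_n=(a_2^{i,n}-a_2^i,\,a_1^{i,n}-a_1^i)$ satisfies $\dot e_n=Pe_n+Re_{n-1}$ and $e_n(T)=0$, with constant matrices $P$ and $R$. Variation of constants gives $|e_n(t)|\le C\int_t^T|e_{n-1}(s)|\,\dd s$. Hence $\sup|e_n|\le\sup|e_0|\,(CT)^n/n!\to0$.

(ii) Let $r_n=\max_i\sup_{[0,T]\times K}|\mu_i^n-\mu_i^*|$. By (i) and \eqref{eq:rel}, $r_n\le\max(k_1,k_2)\,r_{n-1}+o(1)$, so $r_n\to0$. Finally, $Q_{\Pi_i^n}-Q_{\Pi_i^*}=\mu_i^n-\mu_i^*$ for $n\ge1$.
\end{proof}

\section{Conclusion}\label{sec:5}

The equilibrium of \citet{GHWY25} can be checked directly from its definition. Under it, the terminal wealth gap has exposure $\theta/\gamma_i$ to market noise and $\lambda_i\|h_i'\|_2/(\gamma_ib)$ to the agent's own exploration noise. At these exposures, the variance that a deviation adds through the two noises cancels, to first order, its gains in expected return and in spread. The argument relies on the equilibrium being independent of wealth, so it does not apply as it stands to wealth-dependent risk aversion.

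\end{document}
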